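# The Price of Locally Adaptive Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In locally adaptive federated learning, each client sets its stepsizes from its own loss and the server only averages. Such methods adapt to unknown smoothness under interpolation, but their guarantees contain an error floor when the clients are heterogeneous. We determine the cost of removing this floor, over uncoordinated rules with arbitrary schedules, nonlinear responses and unlimited local computation. Suppose the smoothness constant is known up to a factor $\rho$. Exact convergence then takes $\Theta(\rho/\varepsilon)$ rounds on convex problems, so no rule beats the most conservative constant stepsize by more than a constant. On strongly convex problems with large condition number $\kappa$, it takes $\Theta(\kappa(1+\log\rho)\log(1/\varepsilon))$ rounds. The factor $\log\rho$ is multiplicative and does not disappear after a warm-up. The lower bounds hold in one dimension and without gradient noise. Both are attained by local Polyak steps with a suitable cap.

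## 1 Introduction

Federated averaging [12] gives every client the same stepsize, which must be safe for the sharpest loss that may occur. Mukherjee, Loizou and Stich [13] proposed FedSPS, in which each client computes its own Polyak stepsize [10], capped at a value $\gamma_b$. FedSPS needs no knowledge of the smoothness constant $L$, and it converges when the clients share a minimizer. Otherwise, its guarantee has an error floor of order at least $\gamma_bL\sigma_f^2$, where $\sigma_f^2$ measures heterogeneity.

Two remedies are offered in [13]. A cap of order $1/L$ requires knowing $L$ and switches adaptivity off. The decreasing variant FedDecSPS is intended to be both exact and adaptive, but is presented as a heuristic. Many other designs are conceivable. Clients could adapt early and use a common stepsize later, take turns according to their curvature, or arrange for the biases of different rounds to cancel. This leads to two questions:

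> *(a) Can an uncoordinated rule keep the adaptivity of FedSPS and have a smaller error floor? (b) How many rounds does exact convergence take without coordination?*

We answer both up to constant factors. The table gives the number of rounds needed for relative accuracy $\varepsilon$ when $L$ is known up to a factor $\rho$.

| | $L$ known | $L$ uncertain, interpolation | $L$ uncertain, heterogeneous |
|---|---|---|---|
| Convex | $\Theta(1/\varepsilon)$ | $O(1/\varepsilon)$ | $\Theta(\rho/\varepsilon)$ |
| Strongly convex | $\Theta(\kappa\log\frac1\varepsilon)$ | $O(\kappa\log\frac1\varepsilon)$ | $\Theta(\kappa(1+\log\rho)\log\frac1\varepsilon)$ |

**Contributions.**

- We show that the floor of FedSPS cannot be improved. Every local rule with effective stepsize $\gamma\gg1/L$ on interpolating problems has error $\Omega(\gamma L\sigma_f^2)$ on some convex problem, even when started at the solution (Theorem 2). This determines the whole trade-off between rounds and error floor (Theorem 1(a)).
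- We prove that strongly convex problems need $\Omega(\kappa(1+\log\rho)\log(1/\varepsilon))$ rounds (Theorem 1(b)). This is our main technical result. It shows that exactness forces a rule to reserve a separate block of $\Omega(\kappa\log(1/\varepsilon))$ rounds for each scale of $L$.
- We match both bounds by scheduling the cap of FedSPS (Theorem 3). FedDecSPS, in contrast, can converge to the wrong point (Example 1).

### 1.1 Additional related work

**Bias of adaptive stepsizes.** Wang et al. [16] showed that client-specific preconditioners shift the fixed point of federated averaging. On a single machine, Vaswani et al. [15, Theorem 3] and Orvieto et al. [14] showed that multiplying a line-search or Polyak stepsize by a decaying sequence does not remove its bias. Further negative results for Polyak steps are in [20]. These results concern particular update formulas, and they do not exclude a better one.

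**Trade-offs for local updates.** Charles and Konečný [6] studied the trade-off between conditioning and bias on quadratics. The closest lower bound to ours is by M. Wang [17], who found the exact frontier using distributions over scalar clients. That result treats a fixed linear filter on a known curvature interval and explicitly leaves out changing filters. We allow nonlinear rules that change in every round, and we bound the number of rounds.

**Unknown problem parameters.** The impossibility results of [2, 5, 7] rely on stochastic noise, whereas our gradients are exact. Distributed methods can adapt to $L$ by coordinating, for example through min-consensus [8] or a shared stepsize computed by the server [18]. Our bounds measure the cost of giving up such coordination.

## 2 Problem setup

We consider

$$
f^\star:=\min_{x\in\mathbb R^d}\Big[f(x):=\sum_{i=1}^n w_if_i(x)\Big],\qquad w_i>0,\quad\sum_iw_i=1 .
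$$

Client $i$ has exact access to $f_i$ and knows a lower bound $\ell_i\le\inf f_i$. We assume that $f$ has a minimizer, and let $x^\star$ be the one closest to the initial point $x_0$. We write $D:=\|x_0-x^\star\|$ and, following [13],

$$
\sigma_f^2:=f^\star-\sum_iw_i\ell_i .
$$

A problem is *interpolating* if $\sigma_f=0$. In round $r=0,\dots,R-1$, client $i$ receives $x_r$, works locally, and returns a displacement $\Delta_r^i$. The server sets

$$
x_{r+1}=x_r+\sum_iw_i\Delta_r^i .
$$

## 3 Locally adaptive rules

### 3.1 Background and motivation

**FedSPS and FedDecSPS.** Both methods take $\tau$ local gradient steps per round. At a local iterate $y$, they use the respective stepsizes

$$
\gamma_t^i=\min\Big\{\frac{f_i(y)-\ell_i}{c\|\nabla f_i(y)\|^2},\gamma_b\Big\},
\qquad
\gamma_t^i=\frac1{c_t}\min\Big\{\frac{f_i(y)-\ell_i}{\|\nabla f_i(y)\|^2},c_{t-1}\gamma_{t-1}^i\Big\}.
$$

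Here $(c_t)$ is non-decreasing and $c_{-1}\gamma^i_{-1}=c_0\gamma_b$. We read the ratio as $+\infty$ when the gradient vanishes.

**Example 1 (FedDecSPS need not be exact).** Take $f_1(x)=\frac L2x^2$ with $L>1$ and $f_2(x)=\frac12(x-1)^2$, with equal weights and $\ell_i=0$. Use the parameters $c_t=\frac12\sqrt{t+1}$ and $\gamma_b=1$ of [13]. A client of curvature $a$ then has stepsize $1/(a\sqrt{t+1})$, so both clients move the same fraction of the way to their own minimizers. For every $\tau$ and $x_0$, we get $x_r=\frac12$ for all $r\ge1$. However, $x^\star=1/(L+1)$, and $f(\frac12)=(L+1)/16$ while $f^\star=\sigma_f^2<\frac14$.

The mechanism in this example is the bias known from [14, 15, 16]. To find out whether another formula avoids it, we need a model of all such formulas.

### 3.2 The class of rules

We constrain a rule only on the following *test losses* on $\mathbb R$, each with $\ell_i=0$:

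$$
q_{a,b}(x)=\tfrac a2(x-b)^2,\qquad h_{a,b}(x)=\tfrac a2\max\{b-x,0\}^2,\qquad 0\le a\le\rho L_0,\quad b\in\mathbb R .
$$

Here $\rho L_0$ is the largest smoothness constant that may occur. A client with $a=0$ is called *idle*.

**Definition 1 (Local rule).** A method is a *local rule with gain $\Lambda$* if a client holding a test loss $F$ with parameters $(a,b)$ returns

$$
\Delta_r=-\Gamma_r(a,|x_r-b|)\,F'(x_r),\qquad 0\le a\Gamma_r\le\Lambda .
$$

The $\Gamma_r$ are arbitrary Borel functions and may differ between the two shapes of loss. They may depend on $R$, the problem class and the target accuracy.

A client may therefore use the round number and everything about its own loss, as seen from the current point. It may not use a preferred origin or direction, or a record of how the other clients moved the model. On a parabola, $\Lambda=2$ says exactly that the client does not return a worse model than it received.

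The definition includes the following methods.

- FedSPS with any $\tau$, any schedule of caps and $c\ge\frac14$ has gain $2$. If $c\ge\tau$, it has gain $\frac12$. This covers the range $c\ge2\tau^2$ of [13, Theorem 3].
- FedDecSPS with $c_0\ge\frac14$ has gain $2$. Although it has memory, the Polyak ratio of a test loss is $1/(2a)$ wherever the gradient is nonzero, so the memory holds only the curvature.
- Exact proximal steps with any schedule of parameters have gain $1$.
- Any deterministic method has gain $2$ if it computes stepsizes in $[0,2/a]$ from $r$ and from the losses and gradient norms seen in round $r$.

## 4 Complexity of local rules

### 4.1 Assumptions and guarantees

**Assumption 1 (Uncertain smoothness).** Each $f_i$ is convex and $L$-smooth for some $L\in[L_0,\rho L_0]$. The rule knows $L_0>0$ and $\rho\ge1$. It does not know $L$, $D$ or $\sigma_f$.

**Assumption 2 (Strong convexity).** The function $f$ is $\mu$-strongly convex with $\mu=L/\kappa$. The rule knows $\kappa$.

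In the convex case, the output is any fixed convex combination $\hat x=\sum_{r=0}^R\omega_rx_r$. We ask that

$$
f(\hat x)-f^\star\le\varepsilon LD^2+\delta\sigma_f^2 \tag{C}
$$

for every $L$ and every problem satisfying Assumption 1. Exact convergence is the case $\delta=0$. Under both assumptions, we ask that

$$
\|x_R-x^\star\|^2\le\varepsilon\big(D^2+\sigma_f^2/\mu\big). \tag{S}
$$

### 4.2 Main results

**Theorem 1 (Round complexity).** *Fix $\Lambda\ge\frac12$. There are $\varepsilon_0>0$ and $\kappa_0$ such that the following hold for all $0<\varepsilon\le\varepsilon_0$ and $\rho\ge1$. All constants depend only on $\Lambda$.*

**(a) Convex case.** *For every $\delta\ge0$, the least $R$ for which a local rule with gain $\Lambda$ satisfies (C) is*

$$
\Theta\Big(\frac1\varepsilon\Big(1+\frac{\rho}{1+\delta}\Big)\Big).
$$

**(b) Strongly convex case.** *For every $\kappa\ge\kappa_0$, the least $R$ for which a local rule with gain $\Lambda$ satisfies (S) is*

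$$
\Theta\Big(\kappa\,(1+\log\rho)\log\frac1\varepsilon\Big).
$$

*For $\Lambda=\frac12$, the lower bound in (b) holds even if every $f_i$ is a $\mu$-strongly convex quadratic.*

The dependence on $\rho$ in part (a) comes from the following explicit trade-off.

**Theorem 2 (Speed forces an error floor).** *Let $\gamma>0$ and $3072/\gamma\le L\le\rho L_0$. Suppose an $R$-round local rule with gain $2$ achieves*

$$
f(\hat x)-f^\star\le\frac{D^2}{\gamma R}
$$

*on every interpolating problem with convex, $\frac{48}{\gamma R}$-smooth clients. Then there is a problem with convex $L$-smooth clients, $x_0=x^\star$ and $\sigma_f>0$, on which*

$$
f(\hat x)-f^\star\ge2^{-21}\,\gamma L\sigma_f^2 .
$$

**Comparison with FedSPS [13].** Take $\tau=1$, $c=2$ and $R\ge384$. Then [13, Theorem 3(a)] gives the hypothesis of Theorem 2 with $\gamma=\gamma_b/2$. For large $L$, it gives the floor $16\gamma_bL\sigma_f^2$. Theorem 2 shows that no local rule with this speed improves the floor by more than a constant, whatever its schedule or number of local steps. The last sentence of Theorem 1 shows that part (b) also applies under the per-client strong convexity assumed in [13].

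**Remark 1 (The hard problems).** They are one-dimensional, have at most $R+5$ clients, and depend on the rule and on $R$. Their weights are generally unequal. If $u\mapsto u\Gamma_r(a,u)$ is continuous, as it is for FedSPS and FedDecSPS, Theorem 1 also holds with uniform weights and an unrestricted number of clients (Appendix A.1).

**Proof ideas.** We give each curvature to a population of clients with random minimizers. This averages out irregularities of the rule, and a quadrature theorem then replaces the population by finitely many clients with exactly the same trajectory.

In the convex case, flat clients that are fast enough on their own also overpower a small group of sharp clients.

In the strongly convex case, hyperbolic secant offsets make every rule almost linear. The output must weight two groups of clients correctly for all mixing proportions. We differentiate this requirement $m\asymp\log(1/\varepsilon)$ times in the proportion. This determines, up to constants, how active sharp clients must be in the final rounds. The requirements for different scales of $L$ can only be met in disjoint blocks of rounds.

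## 5 Scheduling the cap for exact convergence

The upper bounds use FedSPS with $\tau=c=1$ and a round-dependent cap $b_r$:

$$
\Delta_r^i=-\min\Big\{\frac{f_i(x_r)-\ell_i}{\|\nabla f_i(x_r)\|^2},\,b_r\Big\}\nabla f_i(x_r). \tag{1}
$$

This is a local rule with gain $\frac12$. FedDecSPS shrinks all stepsizes by a common factor, which preserves their imbalance. Shrinking the cap eventually makes them equal.

**Theorem 3 (Matching upper bounds).** *Let $0<\varepsilon\le1$.*

**(a) Convex case.** *Take $b_r=\max\{2,\delta\}/(4\rho L_0)$ and $\hat x=\frac1R\sum_{r<R}x_r$. Then (1) satisfies (C) for $R\ge\frac1\varepsilon\max\{2,\frac{6\rho}{1+\delta}\}$.*

**(b) Strongly convex case.** *Take $N=\lceil8\kappa\ln(8/\varepsilon)\rceil$ and $b_r=(1-1/N)^r/(2L_0)$. Then (1) satisfies (S) for $R\ge N+\lceil N\ln\rho\rceil$.*

The ingredients of Theorem 3 are known. They are the one-step inequality of [10], decreasing caps [1] and geometric schedules [9, 15]. The new point is that no local rule does better.

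## 6 Conclusion

Under interpolation, uncoordinated clients adapt to unknown smoothness at no cost. Under heterogeneity, exact convergence costs a factor $\rho$ on convex problems and a factor $1+\log\rho$ on strongly convex ones. Agreeing once on the scalar $L$ removes both factors.

The lower bounds concern deterministic rules and an averaging server. They do not cover server momentum, control variates, or clients that reconstruct global gradients from past iterates. For $\Lambda>\frac12$, the proof of Theorem 1(b) uses an idle client, and we do not know whether this is necessary. The constants in that proof are very large and have not been optimized.

# Appendix

Appendix A contains two reductions and a polynomial inequality. Appendices B and C prove the convex and strongly convex lower bounds. Appendix D proves Theorem 3, which gives the upper bounds in Theorem 1.

## A Technical preliminaries

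### A.1 Reductions

A *population* is a random test loss $F$ whose parameter $b$ has a finite second moment. Its objective is $f=\mathbb EF$. Its iterates are $x_{r+1}=x_r+\mathbb E\,\Delta_r(F,x_r)$, where $\Delta_r(F,x)$ is the displacement in Definition 1.

**Lemma 1 (Finitely many clients suffice).** *Fix a rule, a population, a point $x_0$ and a minimizer $x^\star$ of $f$. There is a problem with at most $R+4$ clients, taken from the population, that has the same iterates and the same value $f(\hat x)$. It is minimized at $x^\star$ and has $\sigma_f^2=f(x^\star)$.*

*Proof.* The mean of an integrable random vector in $\mathbb R^M$ is a convex combination of at most $M+1$ of its values [19, 4]. Hold the population iterates fixed and apply this fact to

$$
\big(\Delta_0(F,x_0),\dots,\Delta_{R-1}(F,x_{R-1}),F(\hat x),F(x^\star),F'(x^\star)\big)\in\mathbb R^{R+3}.
$$

Use the coefficients as client weights. The iterates agree by induction on $r$. The last three coordinates give the other claims, because $\mathbb EF'(x^\star)=0$ and all $\ell_i$ vanish. ∎

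We may therefore apply any guarantee directly to a population, with $D\le|x_0-x^\star|$.

**Lemma 2 (Reducing the gain).** *Suppose a rule with gain $\Lambda\ge\frac12$ satisfies (C) or (S). Dividing its displacements by $2\Lambda$ gives a rule with gain $\frac12$. It satisfies, respectively, (C) with $2\Lambda\varepsilon$ in place of $\varepsilon$, or (S) with $\kappa/(2\Lambda)$ in place of $\kappa$.*

*Proof.* Given a problem, divide all weights by $2\Lambda$ and assign the remaining weight to an idle client. The original rule on the new problem has the same iterates as the damped rule on the given one. The objective, its strong convexity constant and $\sigma_f^2$ are all divided by $2\Lambda$, while $L$ and $D$ are unchanged. ∎

**Uniform weights.** Duplicating clients turns rational weights into uniform ones. For a continuous rule, the iterates depend continuously on the weights. Each problem used below either contains a parabola of positive curvature or consists only of losses $h_{a,b}$ and idle clients. In both cases, $x^\star$ and $\sigma_f^2$ are continuous in the positive weights. A guarantee for uniform weights thus extends to these problems by taking limits.

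### A.2 A polynomial inequality

Let $e_m$ denote the $m$-th elementary symmetric polynomial. We need to bound it from below when its arguments have both signs. The proof uses the barrier method of [3, 11].

**Lemma 3.** *Let $m\ge1$ and $v_1,\dots,v_s>-1$. If $Y:=\sum_j\frac{v_j}{1+v_j}-m\ge0$, then $m!\,e_m(v_1,\dots,v_s)\ge Y^m$.*

*Proof.* Define $P_0(y)=y^m$ and $P_j=P_{j-1}+v_jP_{j-1}'$. These polynomials are monic of degree $m$, and $P_s(0)=m!\,e_m(v)$. They are real-rooted, by Rolle's theorem applied to $e^{y/v_j}P_{j-1}(y)$ when $v_j\ne0$.

Call $u$ a *barrier* of a real-rooted polynomial $P$ if it exceeds all roots $r_i$ and

$$
\Phi(u):=\frac{P'(u)}{P(u)}=\sum_i\frac1{u-r_i}\le1 .
$$

We claim that if $u$ is a barrier of $P$ and $v>-1$, then $u-\theta$ is a barrier of $P+vP'$, where $\theta=v/(1+v)<1$.

Barriers form a half-line, so we may assume $\Phi(u)=1$. Then $u-r_i\ge1$, and so $\bar u:=u-\theta$ exceeds all $r_i$. Moreover, $1+v\Phi>0$ on $[\bar u,\infty)$. This is clear for $v\ge0$. For $v<0$, we have $\bar u>u$ and hence $\Phi\le1$ there. Thus $\bar u$ exceeds all roots of $P+vP'=P\cdot(1+v\Phi)$.

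Put $a_i=1/(\bar u-r_i)$, $b_i=1/(u-r_i)$ and $S=\sum_ia_ib_i$. From $a_i=b_i+\theta a_ib_i$, we get

$$
\Phi(\bar u)=1+\theta S,\qquad-\Phi'(\bar u)=S+\theta\sum_ia_i^2b_i .
$$

The logarithmic derivative of $P+vP'$ is $\Phi+v\Phi'/(1+v\Phi)$. It is at most $1$ at $\bar u$ exactly when

$$
\theta S(1+v+v\theta S)\le v\Big(S+\theta\sum_ia_i^2b_i\Big).
$$

Since $\theta(1+v)=v$ and $v\theta\ge0$, it suffices that $\theta S^2\le\sum_ia_i^2b_i$. This follows from $\theta<1$, Cauchy–Schwarz and $\sum_ib_i=1$. The claim is proved.

Finally, $m$ is a barrier of $P_0$, so $-Y$ is a barrier of $P_s$. All roots of $P_s$ lie below $-Y$, which gives $P_s(0)\ge Y^m$. ∎

## B Lower bound for the convex case

### B.1 Proof of Theorem 2

Set $a=48/(\gamma R)$. For $u\ge0$, let $\phi_r(u)\in[0,2u]$ be the displacement in round $r$ of a client holding $h_{a,b}$ when $b-x_r=u$. The displacement is zero when $b\le x_r$. Define

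$$
m_r=\int_0^1\phi_r(u)\,du,\qquad M_r=\sum_{j<r}m_j .
$$

**An interpolating population.** Take $h_{a,b}$ with $b$ uniform on $[0,1]$, and let $x_0=0$. Then $x^\star=1$, $\sigma_f=0$, and $f(x)=a(1-x)^3/6$ on $[0,1]$. If $x_r\in[0,1]$, then

$$
0\le x_{r+1}-x_r=\int_0^{1-x_r}\phi_r(u)\,du\le\min\{m_r,(1-x_r)^2\}.
$$

Hence $0\le x_r\le\min\{M_r,1\}$ for all $r$. The hypothesis gives $f(\hat x)\le a/48$, that is, $\hat x\ge\frac12$. Therefore

$$
\sum_r\omega_r\min\{M_r,1\}\ge\tfrac12. \tag{2}
$$

**A heterogeneous population.** Let $p=1/(64R)$, so that $pL\ge a$. With probability $1-p$, take $h_{a,b}$ with $b$ uniform on $[-1,2]$. With probability $p$, take $q_{L,-s}$, where $s=\frac{2(1-p)a}{3pL}\le\frac23$. On $[-1,2]$,

$$
f(x)=(1-p)\frac{a(2-x)^3}{18}+\frac{pL}2(x+s)^2 .
$$

The choice of $s$ gives $f'(0)=0$, and we start at $x_0=x^\star=0$. Also,

$$
0<\sigma_f^2=f(0)\le\tfrac49a+\tfrac29a<a .
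$$

**Drift away from the solution.** The parabolas contribute a displacement $-p\lambda(x_r+s)$ with $\lambda\in[0,2]$. The other clients contribute a non-negative displacement. Hence $x_r\ge-s$ throughout. If $x_r\le1$, then

$$
x_{r+1}\ge x_r+\frac{1-p}3\int_0^{2-x_r}\phi_r(u)\,du-4p\ge x_r+\frac{m_r}4-4p .
$$

If $x_r>1$, then $x_{r+1}\ge(1-2p)x_r-2ps\ge1-4p$. By induction,

$$
x_r\ge\min\{M_r/4,1\}-4pr .
$$

With (2), this gives $\hat x\ge\frac18-4pR=\frac1{16}$. Since $f$ is $pL$-strongly convex,

$$
f(\hat x)-f^\star\ge\frac{pL}{512}=\frac{\gamma La}{48\cdot2^{15}}\ge2^{-21}\gamma L\sigma_f^2 .
$$

Lemma 1 turns this population into a finite problem. ∎

### B.2 Proof of the lower bound in Theorem 1(a)

By Lemma 2, we may assume that the gain is at most $2$. Let $\varepsilon\le1/48$ and $\gamma=1/(\varepsilon L_0R)$. Then $48/(\gamma R)\le L_0$, so (C) with $L=L_0$ gives the hypothesis of Theorem 2.

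If $\rho L_0<3072/\gamma$, then $R>\rho/(3072\varepsilon)$. Otherwise, Theorem 2 and (C), both with $L=\rho L_0$, give $\delta\ge2^{-21}\rho/(\varepsilon R)$. In either case,

$$
R\ge2^{-21}\frac{\rho}{\varepsilon(1+\delta)} .
$$

For the remaining term, give weight $p=1/(4R)$ to $q_{L_0,0}$ and the rest to an idle client. Start at $x_0=1$. Then $x_r\ge(1-2p)^r\ge\frac12$, so $f(\hat x)-f^\star\ge L_0/(32R)$. Since $\sigma_f=0$ and $D=1$, (C) forces $R\ge1/(32\varepsilon)$. ∎

## C Lower bound for the strongly convex case

**Notation.** By Lemma 2, we may assume gain $\frac12$. We take $\kappa\ge10^{12}$ and $\varepsilon$ below a sufficiently small absolute constant. Call $\mu$ *admissible* if $\kappa\mu\in[L_0,\rho L_0]$. We use (S) only for populations of parabolas with curvatures in $[\mu,\kappa\mu]$, where $\mu$ is admissible.

### C.1 Linearizing an arbitrary rule

Let $U$ have density $1/(\pi\cosh u)$ on $\mathbb R$. It has mean $0$ and variance $\pi^2/4$.

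**Lemma 4.** *For each $r$ and $a$, there is $\lambda_r(a)\in[0,\frac12]$ such that, whenever $|x-y|\le1$,*

$$
\big|\mathbb E\,\Delta_r(q_{a,y+U},x)+\lambda_r(a)(x-y)\big|\le\lambda_r(a)|x-y|^3 .
$$

*Proof.* The displacement is $\phi(b-x)$, where $\phi$ is odd and $0\le\phi(u)\le u/2$ for $u\ge0$. With $v=x-y$, its mean is

$$
\frac1\pi\int_0^\infty\phi(u)\Big[\frac1{\cosh(u+v)}-\frac1{\cosh(u-v)}\Big]du
=-\frac{2\sinh v}\pi\int_0^\infty\frac{\phi(u)\sinh u}{\cosh^2u+\sinh^2v}\,du .
$$

Set

$$
\lambda_r(a)=\frac2\pi\int_0^\infty\frac{\phi(u)\sinh u}{\cosh^2u}\,du .
$$

This lies in $[0,\frac12]$, because $\int_0^\infty u\sinh u/\cosh^2u\,du=\pi/2$. We have

$$
\cosh^2u\le\cosh^2u+\sinh^2v\le\cosh^2u\,\cosh^2v .
$$

So for $0<|v|\le1$, the mean is $-\lambda_r(a)v$ times a factor in

$$
\Big[\frac{\sinh v}{v\cosh^2v},\frac{\sinh v}v\Big]\subseteq[1-v^2,1+v^2].
$$

For $v=0$, the mean is zero. ∎

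### C.2 A consequence of exactness

Fix an admissible $\mu$ and a real number $k\in[500,\kappa-1]$. We number the rounds **backwards**, setting

$$
\alpha_j=\lambda_{R-j}(\mu),\qquad\beta_j=\lambda_{R-j}\big((k+1)\mu\big),\qquad j=1,\dots,R .
$$

The sums $A_t=\sum_{j\le t}\alpha_j$ and $B_t=\sum_{j\le t}\beta_j$ measure the activity of flat and sharp clients in the last $t$ rounds. Define the polynomials

$$
\nu_j(z)=\Big(1-\frac zk\Big)\alpha_j+\frac zk\beta_j,\qquad
T_s(z)=\prod_{j\le s}\big(1-\nu_j(z)\big),\qquad
Q(z)=\frac1{k+1}\sum_{s=1}^R\beta_sT_{s-1}(z).
$$

For $z\in[0,1]$, we have $\nu_j(z)\in[0,\frac12]$ and $0<T_s(z)\le e^{-A_s/2}$.

**Lemma 5.** *If (S) holds, then with $\eta:=11\varepsilon^{1/3}$,*

$$
\Big|Q(z)-\frac1{1+z}\Big|\le\frac\eta z\qquad\text{for all }0<z\le1. \tag{3}
$$

*Proof.* Let $\xi=\varepsilon^{1/6}\le\frac13$, $p=z/k$ and $x_0=0$. Take $q_{\mu,U}$ with probability $1-p$, and $q_{(k+1)\mu,\,\xi+U}$ with probability $p$. Then

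$$
x^\star=\frac{p(k+1)\xi}{1+z}\in[0,\xi],\qquad
\sigma_f^2\le f(0)\le\frac\mu2\Big[\frac{\pi^2}4+2\Big(\xi^2+\frac{\pi^2}4\Big)\Big]\le4\mu .
$$

Hence (S) gives $|x_R-x^\star|\le\sqrt{5\varepsilon}=\sqrt5\,\xi^3$.

We compare the iterates with the linear recursion

$$
y_0=0,\qquad y_{r+1}=(1-\nu_j)y_r+p\beta_j\xi,\qquad j=R-r,\quad\nu_j=\nu_j(z).
$$

It stays in $[0,\xi]$ and ends at $y_R=p(k+1)\xi\,Q(z)$.

We claim that $|x_r-y_r|\le8\xi^3$ for all $r$. If this holds at $r$, then $|x_r|$ and $|x_r-\xi|$ are at most $2\xi\le1$. Lemma 4 then gives

$$
|x_{r+1}-y_{r+1}|\le(1-\nu_j)\,8\xi^3+\nu_j(2\xi)^3=8\xi^3 .
$$

Thus $|y_R-x^\star|\le11\xi^3$. Dividing by $p(k+1)\xi\ge z\xi$ proves (3). ∎

### C.3 Activity of the sharp clients

**Lemma 6.** *Let $K=10^6$. Suppose (3) holds and $m\ge1$ is an integer with $\eta\le K^{-3m}$. Then for every $t\le R$:*

1. *If $A_t\le13m$, and either $A_t\ge12m$ or $t=R$, then $B_t\ge km/32$.*
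2. *If $A_t\le m$, then $B_t\le Kkm$.*

*Proof.* For $0<h\le\frac12$, define the finite difference

$$
\mathcal D_hg=\sum_{i=0}^m(-1)^i\binom mi\,g\Big(h+\frac{ih}m\Big).
$$

It satisfies $|\mathcal D_hg|\le2^m\sup_{[h,2h]}|g|$. For smooth $g$, the mean value theorem for finite differences gives

$$
\mathcal D_hg=(h/m)^m(-1)^mg^{(m)}(\zeta)\quad\text{for some }\zeta\in[h,2h]. \tag{4}
$$

Write $g_0(z)=1/(1+z)$, so that $(-1)^mg_0^{(m)}(z)=m!/(1+z)^{m+1}$.

**Part 1.** Take $h=\frac12$. By (4) and $m!\ge(m/e)^m$,

$$
\mathcal D_hg_0\ge\tfrac12(4e)^{-m}\ge\tfrac12\,11^{-m}.
$$

Let $E$ be the part of $Q$ with indices $s\le t$. If $t=R$, then $Q=E$. Otherwise $A_t\ge12m$, and for $z\in[\frac12,1]$ a telescoping sum gives

$$
0\le Q(z)-E(z)\le\frac1z\sum_{s>t}\nu_s(z)T_{s-1}(z)\le2T_t(z)\le2e^{-6m}.
$$

Together with (3) and $\eta\le e^{-6m}$, this shows

$$
|\mathcal D_h(E-g_0)|\le4(2e^{-6})^m\le\tfrac14\,11^{-m}.
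$$

Hence $\mathcal D_hE\ge\frac14\,11^{-m}$.

Suppose that $B_t<km/32$. Then $\sum_{j\le t}|\nu_j'|\le(A_t+B_t)/k\le m/16$. The factors of $T_s$ are affine and lie in $[0,1]$, so $|T_s^{(m)}|\le(m/16)^m$ on $[0,1]$ for all $s\le t$. By (4),

$$
|\mathcal D_hE|\le\frac m{32}\,32^{-m}<\tfrac14\,11^{-m},
$$

which is a contradiction.

**Part 2.** Take $h=1/K$. By (3) and (4), there is $\zeta\in[h,2h]$ with

$$
(-1)^mQ^{(m)}(\zeta)\le m!+(2Km)^mK\eta\le2m^m. \tag{5}
$$

We bound the left side from below, term by term. Put

$$
v_j=\frac{\beta_j-\alpha_j}{k(1-\nu_j(\zeta))},\qquad\text{so that }|v_j|\le\frac1k .
$$

Since $T_s(\zeta-u)=T_s(\zeta)\prod_{j\le s}(1+v_ju)$, we have

$$
V_s:=(-1)^mT_s^{(m)}(\zeta)=T_s(\zeta)\,m!\,e_m(v_1,\dots,v_s),\qquad
(-1)^mQ^{(m)}(\zeta)=\sum_{s=1}^R\frac{\beta_s}{k+1}V_{s-1}.
$$

Because $(1-\nu_j(\zeta))(1+v_j)\in[\frac14,2]$,

$$
\sum_{j\le s}\frac{v_j}{1+v_j}-m\ \ge\ Y_s:=\frac{B_s}{2k}-\frac{4A_s}k-m .
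$$

*Terms with $Y_s\ge0$.* Lemma 3 gives $V_s\ge T_s(\zeta)Y_s^m\ge0$.

*Terms with $Y_s<0$.* Here $B_s<2km+8A_s$, so

$$
\sum_{j\le s}|v_j|\le\frac{2(A_s+B_s)}k\le4m+\frac{18A_s}k .
$$

Using $m!\,|e_m(v)|\le(\sum_j|v_j|)^m$ and $k\ge500$, we obtain

$$
|V_s|\le(4m)^me^{-A_s/2+9A_s/(2k)}\le(4m)^me^{-8A_s/k}\le(4m)^me^{2m-B_s/k}\le(30m)^me^{-B_s/k}.
$$

Also,

$$
\sum_s\frac{\beta_s}ke^{-B_{s-1}/k}\le e^{1/(2k)}\int_0^\infty e^{-u}\,du\le2 .
$$

These terms therefore contribute at least $-2(30m)^m$ in total.

*A large positive contribution.* Suppose that $B_t>Kkm$, and let

$$
I=\{s\le t:\ Kkm/2\le B_{s-1}\le Kkm\}.
$$

Then $\sum_{s\in I}\beta_s\ge Kkm/2-\frac12\ge k+1$. For $s\in I$, we have $A_{s-1}\le m$ and hence $Y_{s-1}\ge Km/8$. Moreover,

$$
\sum_{j<s}\nu_j(\zeta)\le A_{s-1}+\frac{2B_{s-1}}{Kk}\le3m .
$$

Since $1-u\ge e^{-2u}$ on $[0,\frac12]$, this gives $T_{s-1}(\zeta)\ge e^{-6m}$. Adding all terms,

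$$
(-1)^mQ^{(m)}(\zeta)\ge\Big(\frac{Km}{8e^6}\Big)^m-2(30m)^m\ge(300^m-2\cdot30^m)\,m^m>2m^m .
$$

This contradicts (5). ∎

### C.4 Proof of the lower bound in Theorem 1(b)

Let $m=\lfloor\frac1{39}\log_K(1/\eta)\rfloor$. For sufficiently small $\varepsilon$, we have $m\ge1$ and $m=\Omega(\log(1/\varepsilon))$. Lemma 6 applies with both $m$ and $13m$.

For admissible $\mu$, let $t(\mu)$ be the least $t$ with $\sum_{j\le t}\lambda_{R-j}(\mu)\ge12m$. If there is no such $t$, set $t(\mu)=R$. In either case, the sum at $t(\mu)$ is at most $13m$.

Fix $\mu$ and write $B(t)=\sum_{j\le t}\lambda_{R-j}(\kappa\mu)$. Part 1 of Lemma 6, with $k=\kappa-1$, gives

$$
B(t(\mu))\ge(\kappa-1)m/32. \tag{6}
$$

Let $C=10^9$, and suppose that $C\mu$ is also admissible. Clients of curvature $\kappa\mu$ also occur in problems at scale $C\mu$, where they follow the same rule. Apply part 2 of Lemma 6 at that scale, with $k'=\kappa/C-1\ge500$ and with $13m$ in place of $m$. This gives

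$$
B(t(C\mu))\le13Kk'm\le(\kappa-1)m/64. \tag{7}
$$

Each round adds between $0$ and $\frac12$ to $B$. So (6) and (7) imply

$$
t(\mu)-t(C\mu)\ge(\kappa-1)m/32 .
$$

Consider the admissible scales $\mu_i=C^iL_0/\kappa$ for $0\le i\le J:=\lfloor\log_C\rho\rfloor$. At the top scale, (6) gives $t(\mu_J)\ge(\kappa-1)m/16$. Summing the gaps between consecutive scales,

$$
R\ge t(\mu_0)\ge\frac{(J+1)(\kappa-1)m}{32}=\Omega\Big(\kappa(1+\log\rho)\log\frac1\varepsilon\Big).\qquad∎
$$

## D Proof of Theorem 3

**One round.** Write $d_r=\|x_r-x^\star\|^2$, $H_i=f_i-\ell_i\ge0$ and $g_i=\nabla f_i(x_r)$. Let $\gamma_i$ be the stepsize in (1). Smoothness gives $\|g_i\|^2\le2LH_i(x_r)$, so $\min\{\frac1{2L},b_r\}\le\gamma_i\le b_r$.

Suppose first that $b_r\ge\frac1{2L}$. Convexity and $\gamma_i\|g_i\|^2\le H_i(x_r)$ give

$$
\|x_r-\gamma_ig_i-x^\star\|^2\le d_r-\gamma_iH_i(x_r)+2\gamma_iH_i(x^\star).
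$$

Averaging over the clients with Jensen's inequality,

$$
d_{r+1}\le d_r-\frac{f(x_r)-f^\star}{2L}+2b_r\sigma_f^2. \tag{8}
$$

If instead $b_r\le\frac1{2L}$, all clients use $b_r$, and the round is a gradient step on $f$. Using $\|\nabla f\|^2\le2L(f-f^\star)$, and taking $\mu=0$ in the convex case,

$$
d_{r+1}\le(1-\mu b_r)d_r-b_r\big(f(x_r)-f^\star\big). \tag{9}
$$

Under interpolation, (8) with $b_r=1/(2L_0)$ gives the middle column of the table in Section 1.

**(a) Convex case.** Let $b$ be the constant cap. If $b>\frac1{2L}$, then $\delta>2$ and $4Lb\le\delta$. Summing (8) and using convexity of $f$ gives

$$
f(\hat x)-f^\star\le\frac{2LD^2}R+\delta\sigma_f^2 .
$$

Otherwise, summing (9) gives

$$
f(\hat x)-f^\star\le\frac{D^2}{bR}\le\frac{6\rho LD^2}{(1+\delta)R}.
$$

Both bounds imply (C) for the stated $R$.

**(b) Strongly convex case.** Let $r_0\le\lceil N\ln\rho\rceil$ be the first round with $b_{r_0}\le\frac1{2L}$. For $r<r_0$, (8) gives

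$$
d_{r+1}\le\Big(1-\frac1{4\kappa}\Big)d_r+2b_r\sigma_f^2 .
$$

Since $b_{r+1}\ge(1-\frac1{8\kappa})b_r$, induction yields $d_r\le D^2+16\kappa b_r\sigma_f^2$ for $r\le r_0$. In particular, $d_{r_0}\le8(D^2+\sigma_f^2/\mu)$.

In the $N$ rounds starting at $r_0$, the cap is at least $(1-1/N)^N/(2L)\ge1/(8L)$. By (9), each of these rounds contracts $d_r$ by a factor of at most $1-\frac1{8\kappa}$, and later rounds do not increase it. Therefore

$$
d_R\le8e^{-N/(8\kappa)}\big(D^2+\sigma_f^2/\mu\big)\le\varepsilon\big(D^2+\sigma_f^2/\mu\big).\qquad∎
$$
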